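\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\title{Model Selection and Proper Learning of High-Dimensional\\ Gaussian Mixtures without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixtures of at most $k$ Gaussians in $\R^d$ with identity covariance and arbitrary means and weights, and show that counting the components is easier than finding them. In time $\poly(d,k,1/\eps)$, a rank computation returns a number of components that does not exceed the true order and suffices to approximate the distribution within total variation distance $\eps$. An approximating mixture of at most the true order can be found in time $\poly(d)\,(k/\eps)^{O(\log k)}$, whereas earlier proper learners take time exponential in $k$. The new exponent is optimal up to a factor $\log\log k$. At inverse-polynomial accuracy, finding an approximating identity-covariance mixture of any order in time $k^{o(\log k/\log\log k)}$ would give subexponential algorithms for 3-SAT, and finding one in polynomial time would give $\mathrm{NP}=\mathrm{RP}$.
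\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixtures; number of components; proper learning; spectral methods; computational lower bounds.

\section{Introduction}
A Gaussian mixture model describes a population made of several homogeneous groups. When the groups share a known covariance, a linear change of variables puts the model in the form
\begin{equation}\label{eq:model}
P=P_\nu=\sum_{j=1}^{k^\star}w_j\,\N(\mu_j,I_d),\qquad \nu=\sum_{j=1}^{k^\star}w_j\delta_{\mu_j},
\end{equation}
with distinct means and positive weights. The number $k^\star$ is the model order. If the means are poorly separated, polynomially many samples need not determine them. Three tasks remain meaningful:
\begin{itemize}
\item \textit{Density estimation}: output any distribution close to $P$;
\item \textit{Model selection}: determine how many components are needed to describe $P$;
\item \textit{Proper learning}: output a mixture close to $P$ with no more components than $P$.
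\end{itemize}

Density estimation is the best understood. Diakonikolas and Kane \cite{DK20} solved it for order $k$ and accuracy $\eps$ in time $\poly(d)(k/\eps)^{O(\log^2k)}$, using a mixture with far more than $k$ components. They later obtained polynomial time for means in a ball of radius $O(\sqrt{\log k})$ \cite{DK25}. Tuan and Hiep \cite{TH26} recently gave a polynomial-time learner for arbitrary means and weights. The last two learners are improper.

For proper learning, polynomially many samples suffice, but the running time of Suresh et al.\ \cite{SOAJ14} has an exponent of order $k^2$. The statistically sharp estimator of He and Cheng \cite{HC26} runs in polynomial time when $k$ is fixed. For model selection, Liu and Zhang \cite{LZ24,LZ26} threshold singular values of matrices built from the empirical characteristic function, and Gassiat and Naulet \cite{GN26} obtain minimax rates. These results assume a separation $\Delta$ between the means, and the worst-case sample size grows like $\Delta^{-(4k-4)}$. Without separation, the closest result is that of Liu, Li and Moitra \cite{LLM22}. It allows unequal variances and corrupted samples, but it is one-dimensional and loses a polylogarithmic factor in the number of components.

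To our knowledge, two questions were therefore open in high dimension. Can the order be selected in polynomial time without separation? Does proper learning need time exponential in $k$, or can it be done in polynomial time like density estimation? The answer to the first is yes. The answer to the second lies between the two alternatives.

\subsection{Problem Setting and Main Contributions}
We are given independent samples from \eqref{eq:model}, a bound $k\ge\max(k^\star,2)$, and an accuracy $\eps\in(0,1/2)$. Define the effective order
\[
k_\eps=\min\{|\mathrm{supp}\,\nu'|:\ \TV(P_{\nu'},P)\le\eps\}.
\]
Our results are the following.
\begin{itemize}
\item We compute in time $\poly(d,k,1/\eps)$ an integer $\hat k$ with $k_\eps\le\hat k\le k^\star$ (Theorem~\ref{thm:count}). For every $r$, this tests whether $P$ has order at most $r$ or is $\eps$-far from all mixtures of order at most $r$.
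\item We compute in time $\poly(d)(k/\eps)^{O(\log k)}$ a mixture with at most $k^\star$ components within distance $\eps$ of $P$ (Theorem~\ref{thm:proper}). This also improves the exponent $\log^2k$ of \cite{DK20}, where the number of output components is unrestricted.
\item We show that the exponent cannot be reduced to $o(\log k/\log\log k)$ unless 3-SAT has subexponential algorithms, even if the output may have any number of components (Theorem~\ref{thm:hard}).
\end{itemize}

Several of our tools come from earlier work. Thresholding a low-rank matrix to estimate the order appears in \cite{KM21} for conditionally independent observations, and in \cite{LZ24} for deconvolved Fourier data. Recursive projection of tensor powers is from \cite{LL22,DK25}, and our test on pairs of samples is a variant of that of Liu and Li \cite{LL22}. Combining a spectral truncation with Carath\'eodory's theorem is known in kernel quadrature \cite{HOL22}. Our search for candidate means refines the recursion of \cite{DK20}. The main additions are a dimension-free comparison between noise levels, a Schatten quasi-norm potential for the search, a pruning rule that allows compression to the true order, and the reduction from 3-SAT.

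\subsection{Paper Organization and Notations}
Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:limits} lists limitations, and the proofs are in Appendix~\ref{app}.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\iota=\sqrt{-1}$. The hidden label of a sample is $J$, and $\E_j$ is expectation given $J=j$. For a signed measure $\sigma=\sum_j\sigma_j\delta_{\mu_j}$, let
\[
\|\sigma\|=\sum_j|\sigma_j|,\qquad \|\sigma\|_{(s)}=\|\sigma*\N(0,sI)\|_{L^1}.
\]
The second quantity is nonincreasing in $s$, and $\TV(P_\nu,P_{\nu'})=\frac12\|\nu-\nu'\|_{(1)}$. For a random vector $F$ put $[F]_M=F\,\mathbf 1\{|F|\le M\}$, so that
\begin{equation}\label{eq:clip}
|\E[F]_M-\E F|\le \E|F|^2/M .
\end{equation}
Upper bounds on time are in the real-arithmetic model, with elementary functions, Gaussian random numbers and polynomial-cost eigendecompositions. They also bound the number of samples.

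\section{Lower Bounds of Time Complexity for Proper Learning}\label{sec:lower}
When all means are very close together, a limited sample reveals only low-order moments of $\nu$. A learner that outputs a mixture must still exhibit points that approximately realize the lowest of these moments. We arrange that the moments are easy to simulate while such points encode a satisfying assignment.

\begin{proposition}\label{prop:zk}
Given a 3-CNF formula with $n$ clauses and an integer $\ell\ge1$, one can construct in time $\poly(n,\ell)$ a system of $O(D)$ constraints on $D$ bits, where $n\le D=O(n\ell^6)$ and each constraint involves at most four bits, with the following properties.
\begin{enumerate}
\item[(a)] Any solution yields a satisfying assignment in polynomial time.
\item[(b)] If the formula is satisfiable, there is a distribution on solutions whose marginal on any given set of at most $\ell$ bits can be sampled in time $\poly(n,\ell)$ from the formula alone.
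\end{enumerate}
\end{proposition}

Encodings of this kind are known from zero-knowledge proofs \cite{DFKNS92,BG20}. We include a short construction based on Chaum's protocol \cite{Ch88}. In the next theorem, the learner is a randomized Turing machine that reads digits of its samples.

\begin{theorem}\label{thm:hard}
Fix $a>0$. Suppose that a learner is given $k$ and samples from any mixture \eqref{eq:model} with $k^\star\le k$, $d\le k$ and means in the unit ball. Suppose that, with probability at least $2/3$, it lists the atoms and weights of some $\hat\nu$, of any order, with $\TV(P_{\hat\nu},P)\le k^{-a}$.
\begin{enumerate}
\item[(i)] If it runs in time $\poly(k)$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] If it runs in time $k^{o(\log k/\log\log k)}$, then for every $\alpha>0$ there is a randomized algorithm for 3-SAT with running time $2^{O(n^\alpha)}$.
\item[(iii)] The conclusion of \textup{(ii)} also holds if it uses $\poly(k)$ samples and time $2^{k^{o(1)}}$.
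\end{enumerate}
\end{theorem}

The conclusion of (ii) contradicts the randomized exponential time hypothesis. Under that hypothesis, part (iii) shows that a quasi-polynomial-time proper learner must draw superpolynomially many samples, although polynomially many suffice statistically.

\section{Estimation Algorithms Based on Split Samples}\label{sec:alg}
Let $X\sim\N(\mu,sI)$, and let $Z_1,\dots,Z_m$ be independent $\N(0,msI)$ vectors with average $\bar Z$. Then the vectors $Y_i=X+Z_i-\bar Z$ are independent with law $\N(\mu,msI)$. We call them \emph{views} of variance $ms$. Views of one sample from $P$ are independent given the label, so the cross moment of any feature of two views has rank at most $k^\star$.

\begin{lemma}\label{lem:sub}
Let $F,F'$ be random vectors in $\R^m$ or $\C^m$ of norm at most $M$. Suppose they are i.i.d.\ given a label that takes $r$ values with probabilities $w_j$. Given $\eta\in(0,1)$, and without knowing $r$, one can compute in time $\poly(m,M,1/\eta)$ a subspace $U$ such that, with probability at least $1-\eta$,
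\[
\dim U\le r,\qquad \dist(\E_jF,U)\le\eta\quad\text{whenever }w_j\ge\eta .
\]
\end{lemma}

Splitting increases the noise. For mixtures with few components, this costs only a polynomial loss of accuracy, whatever the dimension and the positions of the means.

\begin{proposition}\label{prop:noise}
For every $s>1$ there is $h=h(s)>0$ such that every signed measure $\sigma$ with at most $k$ atoms and $\|\sigma\|\le2$ satisfies, for all $\beta\in(0,1)$,
\[
\|\sigma\|_{(1)}\le \frac\beta2+\frac{32k^3}{\beta^2}\,\|\sigma\|_{(s)}^{\,h}.
\]
\end{proposition}

\subsection{Model Selection in Polynomial Time}
We use moments of logarithmic degree as features. The next lemma compresses them. It places no condition on the remaining labels, so distant components do no harm.

\begin{lemma}\label{lem:proj}
Let $\xi_1,\dots,\xi_{2t}\in\R^m$ be i.i.d.\ given a label with at most $r$ values, and let $b\ge1$ and $\eta\in(0,1)$. In time $\poly(m,r,t,b^t,1/\eta)$ one can construct a matrix $\Pi$ with at most $r$ orthonormal rows in $(\R^m)^{\otimes t}$, which can be applied to product tensors in time $\poly(m,r,t)$. With probability at least $1-\eta$,
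\[
|(I-\Pi^\top\Pi)(\E_j\xi_1)^{\otimes t}|\le\eta
\quad\text{whenever }w_j\ge\eta\text{ and }\E_j\xi_1\xi_1^\top\preceq bI .
\]
\end{lemma}

Moments are informative only around a nearby center, so we first assign views to centers.

\begin{lemma}\label{lem:route}
There is an absolute integer constant $C_0\ge32$ with the following property. Let $t\ge C_0\log(dk)$ and $T\ge C_0t$ be integers. In time $2^{O(T)}$ one can construct points $x_1,\dots,x_A$, with $A\le8^t$, and a randomized map $c:\R^d\to\{0,\dots,A\}$ computable in time $2^{O(T)}$. With probability at least $0.99$ over the construction, a fresh view $Y\sim\N(\mu_J,4I)$ satisfies
\[
\PP(c(Y)=0)\le4^{-t},\qquad
\PP\bigl(c(Y)\ne0,\ |\mu_J-x_{c(Y)}|>C_0\sqrt T\bigr)\le2^{-T/2}.
\]
\end{lemma}

For a sufficiently large absolute constant $C_1$, set
\[
t=\lceil C_1\log(dk/\eps)\rceil,\quad T=C_0t,\quad s=16C_0^3,\quad \gamma=2^{-t},\quad \eta=\gamma^6,\quad M=k3^t/\eta .
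\]

\begin{algorithm}[Model selection]\label{alg:count}\leavevmode
\begin{enumerate}
\item Construct $c$ and $x_1,\dots,x_A$ by Lemma~\ref{lem:route}.
\item For each $a$, apply Lemma~\ref{lem:proj} with $r=k$ and $b=3$ to $\xi^a_i=(1,(Y_i-x_a)/\sqrt{st})$, where the $Y_i$ are views of variance $4t$. Call the result $\Pi_a$.
\item Define a feature $F$ of a view of variance $2$ as follows. Split the view into one view $Y$ of variance $4$ and $t$ views $Y_i$ of variance $4t$. The vector $F$ has $A$ blocks. If $a=c(Y)\ne0$, block $a$ equals $[\Pi_a(\xi^a_1\otimes\dots\otimes\xi^a_t)]_M$. All other blocks are zero.
\item Apply Lemma~\ref{lem:sub} to this feature of two views, and output $\hat k=\dim U$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:count}
Algorithm~\ref{alg:count} runs in time $\poly(d,k,1/\eps)$. With probability at least $0.9$, its output satisfies $k_\eps\le\hat k\le k^\star$.
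\end{theorem}

Let $\eps^\star$ be the distance from $P$ to the mixtures of order less than $k^\star$. The algorithm returns $k^\star$ exactly once $\eps<\eps^\star$. Distinguishing $P$ from those mixtures takes $\Omega(1/\eps^\star)$ samples by Le Cam's two-point argument, so polynomial dependence on $1/\eps^\star$ is necessary on every instance.

The proof shows that an approximating mixture exists on $\hat k$ of the unknown true means. It does not locate them, which is why the theorem is compatible with Theorem~\ref{thm:hard}.

\subsection{Proper Learning in Quasi-Polynomial Time}
To locate components, we list the points whose Fourier features lie near the estimated subspace. Let $\mathbb T$ be the unit circle in $\C$.

\begin{lemma}\label{lem:cover}
For $0<\beta<1/2$, put
\[
\ell=\lceil3\log(2k)\rceil,\qquad p=\frac1{100\log(6dk/\beta)},\qquad \eta=(400k)^{-1/p}.
\]
Given a subspace $U\subset(\C^{d+1})^{\otimes\ell}$ of dimension at most $k$, one can compute in time $(dk/\beta)^{O(\log k)}$ a list of points of $\mathbb T^d$ such that every $\zeta\in\mathbb T^d$ with $\dist((1,\zeta)^{\otimes\ell},U)\le\eta$ is within $2\beta$ of a listed point in the maximum norm.
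\end{lemma}

As in \cite{DK20}, the search fixes coordinates so as to shrink the subspace. We measure progress by the sum of the $p$-th powers of the singular values instead of by the rank. Each coordinate then has to be guessed only to inverse-polynomial precision, which saves a factor $\log k$ in the exponent.

\begin{proposition}\label{prop:list}
For $0<\delta<1/2$, one can compute in time $(dk/\delta)^{O(\log k)}$ a list $\cL\subset\R^d$ such that, with probability at least $0.99$, every $\mu_j$ with $w_j\ge\delta/k$ is within distance $\delta$ of $\cL$.
\end{proposition}

Trying all $k$-subsets of $\cL$ would take exponential time. We avoid this by showing that any point with noticeable weight in any good fit has a density close to the span of the true component densities. Any $k^\star+1$ such points are then nearly dependent, and one of them can be removed.

\begin{algorithm}[Proper learning; tolerances are given in Appendix~\ref{app:proper}]\label{alg:proper}\leavevmode
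\begin{enumerate}
\item Project onto a subspace of dimension $\poly(k/\eps)$ that nearly contains the means.
\item Compute $\cL$ by Proposition~\ref{prop:list}, with $\delta=(\eps/k)^C$ for a large constant $C$.
\item Keep $\theta\in\cL$ if some mixture on $\cL$ giving it weight at least $\delta^{1/4}$ has nearly maximal likelihood.
\item Fit a mixture on the kept points.
\item While the densities $\N(\theta,2I)$ of the $k+1$ lightest atoms (all atoms, if there are fewer) are nearly affinely dependent, move weight along the dependence until an atom disappears.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:proper}
Algorithm~\ref{alg:proper} runs in time $\poly(d,k,1/\eps)+d\,(k/\eps)^{O(\log k)}$. With probability at least $0.9$, it outputs $\hat\nu$ with at most $k^\star$ atoms and $\TV(P_{\hat\nu},P)\le\eps$.
\end{theorem}

Steps 3--5 take time polynomial in $|\cL|$ and $k/\eps$. For fixed $d$, grids around the sample points give a list of polynomial size, so proper learning takes time $\poly(k/\eps)$.

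\section{Limitations and Future Work}\label{sec:limits}
First, the exponents in Theorems~\ref{thm:hard} and~\ref{thm:proper} differ by a factor $\log\log k$. The lower bound concerns inverse-polynomial accuracy and outputs with identity covariance. It does not exclude a polynomial-time proper learner for constant $\eps$.

Second, we assume that the data come from a mixture with a known common covariance. We do not treat unknown covariances or contaminated samples.

Finally, the constants in the exponents are large, and we do not claim that the algorithms are practical. We analyze them in real arithmetic and have not tracked their bit complexity.

\appendix
\section{Proofs and Auxiliary Results}\label{app}
Every call to a subroutine uses fresh samples.

\subsection{Proof of Proposition \ref{prop:zk}}
Work over $\mathbb F_2$ and write each variable as a sum of $L=3\ell+1$ bits, called shares. A clause holds exactly when the product of the negations of its literals is zero. Absorbing constants into the first share and expanding turns this into $\sum_{u=1}^{L^3}f_u=0$, where each $f_u$ depends on at most three shares. For each clause, introduce a bit $e_{uv}$ for every edge of the complete graph on its $L^3$ terms, and require
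\begin{equation}\label{eq:flow}
f_u+\sum_{v\ne u}e_{uv}=0\qquad\text{for every }u .
\end{equation}
One more bit for each partial sum in \eqref{eq:flow} expresses these equations by constraints on at most four bits. Summing \eqref{eq:flow} over $u$ gives $\sum_uf_u=0$, which proves (a).

For (b), recall that on a connected graph a system of the form \eqref{eq:flow} is solvable whenever its constant terms sum to zero. Fix a satisfying assignment and choose uniform shares for it. Then choose the edge bits of each clause independently and uniformly among the solutions of \eqref{eq:flow}.

Any $\ell$ bits are determined by at most $3\ell$ shares and, in each clause, the edges meeting a set $S$ of at most $\ell$ terms. Here we include the shares on which $f_u$, $u\in S$, depend. These shares are independent and uniform because $3\ell<L$. Given all shares, every assignment to the edges meeting $S$ that satisfies \eqref{eq:flow} for $u\in S$ extends to a full solution. Indeed, the remaining graph is connected and its residual constant terms sum to zero. A coordinate projection of the uniform law on an affine space is uniform on its image. Hence these edges are uniform subject to the equations for $u\in S$. This law does not depend on the satisfying assignment, and it can be sampled by Gaussian elimination. \qed

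\subsection{Proof of Theorem \ref{thm:hard}}
Take $\ell\ge20/a$, apply Proposition~\ref{prop:zk}, and write bits as signs. We may assume that $n$ is large. Put
\[
k=(D+1)^\ell,\qquad \eps=k^{-a},\qquad \rho=\eps^{1/10},\qquad\text{so that}\quad D\le\rho^{-1/2}.
\]
Suppose the formula is satisfiable. There are at most $k$ multilinear monomials of degree at most $\ell$, including the constant. By Carath\'eodory's theorem, some random solution $z\in\{\pm1\}^D$ takes at most $k$ values and has the same $\ell$-wise marginals as the distribution in (b). Let $\nu$ be the law of $\rho z$. Then $P_\nu$ is a valid input for the learner.

\emph{Simulating samples.} Let $\varphi_\pm$ be the density of $\N(\pm\rho,1)$. The function $\min(\varphi_+,\varphi_-)$ has integral $1-q$ with $q\le\rho$. To sample from $P_\nu$, place each coordinate in a set $S$ independently with probability $q$. Draw the coordinates outside $S$ from the normalized minimum, and draw each $i\in S$ from the normalized density $\varphi_{z_i}-\min(\varphi_+,\varphi_-)$. This uses only the bits of $z$ in $S$, so it can be done from the formula alone when $|S|\le\ell$. Moreover,
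\[
\PP(|S|>\ell)\le(D\rho)^{\ell+1}\le\rho^{(\ell+1)/2}.
\]
We can therefore simulate $\rho^{-\ell/2}=k^{a\ell/20}$ samples with total error at most $\rho^{1/2}$ in total variation. Producing the digits that the learner reads costs polynomial overhead and a negligible further error.

\emph{Decoding.} Let $\TV(P_{\hat\nu},P_\nu)\le\eps$. Round each atom $\theta$ of $\hat\nu$ to the signs of $\sin\theta_1,\dots,\sin\theta_D$. For a pattern $(s_i)_{i\in I}$ forbidden by a constraint, where $|I|\le4$, let
\[
g(\theta)=\prod_{i\in I}(\sin\rho+s_i\sin\theta_i)^2\ge0 .
\]
This function vanishes on the support of $\nu$. It is at least $\sin^8\rho$ at every $\theta$ that rounds to the pattern. Expand $g$ in exponentials $e^{\iota\langle m,\theta\rangle}$ and multiply each coefficient by $e^{|m|^2/2}\le e^8$. The result is a function $\tilde g$, bounded by an absolute constant, with $\E\tilde g(X)=g(\theta)$ for $X\sim\N(\theta,I)$. Hence $\int g\,d\hat\nu=O(\eps)$.

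There are $O(D)$ forbidden patterns, so the atoms that violate a constraint have total weight $O(D\eps\rho^{-8})=O(\rho^{3/2})<1$. Some atom therefore rounds to a solution. We run the learner up to its time bound, try all atoms, and accept only a verified satisfying assignment. This decides 3-SAT with one-sided error, provided the learner uses at most $k^{a\ell/20}$ samples.

\emph{Parameters.} For (i) and (iii), take $\ell$ to be a large constant, so that $k=\poly(n)$. For (ii), take $\ell=\lceil n^{\alpha/3}\rceil$. Then $\log k=\Theta_\alpha(\ell\log n)$ and $\ell=\Theta_\alpha(\log k/\log\log k)$. For large $n$ the running time, and hence the sample size, is at most $k^{a\ell/20}=\exp(O(\ell^2\log n))\le2^{n^\alpha}$. \qed

\subsection{Proof of Lemma \ref{lem:sub}}
Let $u_j=\E_jF$. The matrix $H=\E[F{F'}^*]=\sum_jw_ju_ju_j^*$ has rank at most $r$. Let $\hat H$ be the Hermitian part of its empirical estimate from $\lceil4M^4/\eta^7\rceil$ samples. By Chebyshev's inequality in the Frobenius norm, $\|\hat H-H\|\le\eta^3/2$ with probability at least $1-\eta$. Let $U$ be spanned by the eigenvectors of $\hat H$ with eigenvalue above $\eta^3/2$. Weyl's inequality gives $\dim U\le r$. Every unit vector $y\perp U$ satisfies $w_j|y^*u_j|^2\le y^*Hy\le\eta^3$, which proves the distance bound. \qed

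\subsection{Proof of Proposition \ref{prop:noise}}
Let $Z\sim\N(0,I)$ and $L=\sqrt{2\log(4k/\beta)}$. Fix an atom $\mu_a$, put $v_j=\mu_j-\mu_a$, and define
\[
G_a=\{z:\langle z,v_j\rangle\le L|v_j|\ \text{for all }j\},\qquad
Q(\tau,z)=\sum_j\sigma_j\,e^{\tau\langle z,v_j\rangle-\tau^2|v_j|^2/2}.
\]
Then $\PP(Z\notin G_a)\le\beta/4$. For real $\tau>0$, a change of variables gives $\E|Q(\tau,Z)|=\|\sigma\|_{(1/\tau^2)}$. For complex $\tau$ with $|\arg\tau|\le\pi/6$ and $z\in G_a$, each exponent has real part at most
\[
L|\tau||v_j|-|\tau|^2|v_j|^2/4\le L^2 .
\]
Consider the entire function
\[
f(\tau)=\E\bigl[\mathbf 1_{G_a}(Z)\,\mathrm{sgn}(Q(1,Z))\,Q(\tau,Z)\bigr].
\]
Its modulus is at most $2e^{L^2}=32k^2/\beta^2$ in the sector, and at most $\|\sigma\|_{(s)}$ on the segment $[0,s^{-1/2}]$. Let $h>0$ be the harmonic measure of this segment, seen from the point $1$, in the slit domain $\{|\arg\tau|<\pi/6,\ |\tau|<2\}\setminus[0,s^{-1/2}]$. It depends only on $s$. Since $\log|f|$ is subharmonic, the two-constants theorem \cite[Section~4.3]{Ra95} gives
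\[
\int_{\mu_a+G_a}|\sigma*\N(0,I)|=f(1)\le\frac{32k^2}{\beta^2}\|\sigma\|_{(s)}^h .
\]
Sum this over $a$. The integral outside $\bigcup_a(\mu_a+G_a)$ is at most $\sum_j|\sigma_j|\PP(Z\notin G_j)\le\beta/2$. \qed

\subsection{Proof of Lemma \ref{lem:proj}}
Put $\eta'=\eta/(2tb^t)$, $M=rmb^t/\eta'$ and $\Pi_0=1$. Given $\Pi_i$ with $i<t$, let
\[
F=\Pi_i(\xi_1\otimes\dots\otimes\xi_i)\otimes\xi_{i+1}.
\]
Apply Lemma~\ref{lem:sub} to $[F]_M$ with accuracy $\eta'$, using $\xi_{t+1},\dots,\xi_{2t}$ for the second copy. Let the rows of $Q$ be an orthonormal basis of the resulting subspace $U$, and set $\Pi_{i+1}=Q(\Pi_i\otimes I)$. Only the matrices $Q$ are stored.

Let $j$ be as in the statement and $v=\E_j\xi_1$. Second moment matrices tensorize, so $\E_j|F|^2\le rmb^t$. By \eqref{eq:clip}, $\dist(\Pi_iv^{\otimes i}\otimes v,U)\le2\eta'$. The distance $e_i$ from $v^{\otimes i}$ to the row space of $\Pi_i$ therefore satisfies $e_{i+1}\le\sqrt b\,e_i+2\eta'$. Hence $e_t\le\eta$, and the failure probability is at most $t\eta'\le\eta$. \qed

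\subsection{Proof of Lemma \ref{lem:route}}
\emph{A test on pairs.} Let $Y,Y'$ be views of variance $4$ of independent samples, and let $\Delta=\mu_J-\mu_{J'}$. Choose $D_0=O(\sqrt d+\sqrt T)$ with $\PP(|\N(0,8I)|>D_0)\le4^{-T}$. Fix an absolute constant $K\ge1$ such that $\E|\N(x,1)|^{-1/2}\le1/8$ for all $x\ge K$.

Consider the scales $\lambda=2^i\cdot4\sqrt T$, $i\ge0$, with $K\lambda\le2D_0$. There are $O(\log(2d))$ of them. At each scale, split $Y-Y'$ into $2T$ views, add noise and rescale, to obtain $\xi_1,\dots,\xi_{2T}$ that are i.i.d.\ $\N(\Delta/\lambda,I)$ given $(J,J')$. Learn $\Pi$ for this distribution by Lemma~\ref{lem:proj}, with degree $T$, $r=k^2$, $b=4K^2+1$ and $\eta=(4b)^{-T}$. Condition on success at all scales, and write $\Xi=\xi_1\otimes\dots\otimes\xi_T$. The test rejects a pair if $|Y-Y'|>D_0$, or if $|\Pi\Xi|>2^T$ at some scale.

If $\Delta=0$, then $\E|\Pi\Xi|^2\le k^2$ at each scale. The rejection probability is $O(k^2\log(2d))4^{-T}\le2^{-T}$.

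If $|\Delta|>2D_0$, the distance check rejects except with probability $4^{-T}$. Suppose now that $4K\sqrt T\le|\Delta|\le2D_0$ and that the pair of labels has probability at least $\eta$. Choose the scale with $K\le|\Delta|/\lambda\le2K$ and put $e=\Delta/|\Delta|$. Then
\[
|\Pi\Xi|\ge\prod_{i=1}^T|\langle e,\xi_i\rangle|-|\langle(I-\Pi^\top\Pi)e^{\otimes T},\Xi\rangle| .
\]
By Markov's inequality for its power $-1/2$, the product is at least $4^T$ except with probability $2^T8^{-T}$. The last term has second moment at most $\eta^2b^T\le4^{-T}$, so it exceeds $1$ with probability at most $4^{-T}$. Outside these events the pair is rejected. The pairs of labels with probability below $\eta$ have total probability at most $k^2\eta$. Altogether,
\begin{equation}\label{eq:pair}
\PP\bigl(\text{accept and }|\Delta|>4K\sqrt T\bigr)\le2^{-T}.
\end{equation}

\emph{The map $c$.} Draw views of $8^t$ samples, called anchors. Let $c(Y)$ be the first anchor accepted with $Y$, or $0$ if there is none. The probability that no anchor shares the label of $Y$ is $\sum_jw_j(1-w_j)^{8^t}\le k8^{-t}$. Call $Y$ misassigned if its mean is farther than $4K\sqrt T$ from the mean of its anchor. By \eqref{eq:pair} and Markov's inequality, with probability at least $0.998$ the anchors satisfy
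\[
\PP(c(Y)=0)\le1000(k8^{-t}+2^{-T})\le\tfrac12 4^{-t},\qquad
\PP(\text{misassigned})\le1000\cdot8^t2^{-T}\le2^{-T/2}.
\]

\emph{The centers.} Draw $2^{8t}$ more samples and assign one view of each by $c$. If anchor $a$ receives at least $d$ samples, let $x_a$ be the average of second, conditionally independent views of them. Otherwise merge its cell into cell $0$.

For large $C_0$, the following hold together with probability at least $0.999$. None of these samples is misassigned. Every cell of probability at least $2^{-5t-1}$ receives at least $d$ samples. The averaged noise in every $x_a$ has norm $O(\sqrt T)$. The merged cells then have total probability at most $\frac124^{-t}$, and each $x_a$ is within $O(\sqrt T)$ of the mean of its anchor. The implied constants do not depend on $C_0$, so the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:count}}
The running time is $2^{O(T)}=\poly(dk/\eps)$. All subroutines succeed with probability at least $0.99-(A+1)\eta\ge0.9$, and then $\hat k\le k^\star$. It remains to show that $k_\eps\le\hat k$.

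Let $R=C_0\sqrt T$, so that $R^2/s=t/16$. Say that $j$ is near $a$ if $|\mu_j-x_a|\le R$. Put
\[
\mathcal H=\{j:w_j\ge\gamma\},\qquad \chi_{aj}=\PP(c(Y)=a\mid J=j),\qquad v_{aj}=\bigl(1,(\mu_j-x_a)/\sqrt{st}\bigr).
\]
By independence of the views, block $a$ of $u_j=\E_jF$ has the form $\chi_{aj}u_{aj}$ with $|u_{aj}|\le M$. If $j\in\mathcal H$ is near $a$, then $\E_j\xi^a_1(\xi^a_1)^\top\preceq3I$. In that case \eqref{eq:clip} and Lemma~\ref{lem:proj} give
\begin{equation}\label{eq:block}
|\Pi_a^\top u_{aj}-v_{aj}^{\otimes t}|\le2\eta .
\end{equation}

Minimize $\sum_jw'_j$ over $w'\ge0$ supported on $\mathcal H$, subject to $\sum_{j\in\mathcal H}(w_j-w'_j)u_j\perp U$. This linear program has $\hat k$ equations, and the restriction of $w$ to $\mathcal H$ is feasible. An optimal vertex has at most $\hat k$ nonzero entries and total mass at most $1$. The measure $\sigma=\sum_{j\in\mathcal H}(w_j-w'_j)\delta_{\mu_j}$ satisfies
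\[
\|\sigma\|\le2,\qquad |\sigma_j|\le1\le w_j/\gamma,\qquad \Bigl|\sum_j\sigma_ju_j\Bigr|\le2\eta .
\]
Let $\sigma^a=\sum_{j\text{ near }a}\sigma_j\chi_{aj}\delta_{\mu_j}$. Then $\sum_a\|\sigma^a\|\le2$, and Lemma~\ref{lem:route} gives
\begin{equation}\label{eq:rest}
\Bigl\|\sigma-\sum_a\sigma^a\Bigr\|\le(\gamma^2+2^{-T/2})/\gamma\le2\gamma .
\end{equation}
The labels not near $a$ contribute at most $M2^{-T/2}/\gamma\le2^{10t-16t}=\eta$ to block $a$ of $\sum_j\sigma_ju_j$. Together with \eqref{eq:block}, this yields
\begin{equation}\label{eq:local}
\Bigl|\sum_{j\text{ near }a}\sigma_j\chi_{aj}v_{aj}^{\otimes t}\Bigr|\le2\eta+\eta+4\eta=7\eta .
\end{equation}

Let $m_r=\int((\theta-x_a)/\sqrt s)^{\otimes r}d\sigma^a(\theta)$. The square of the left side of \eqref{eq:local} is $\sum_{r\le t}\binom trt^{-r}|m_r|^2$, and $\binom trt^{-r}\ge e^{-t}/r!$ for $r\le t$. For $r>t$ we have $|m_r|^2/r!\le\|\sigma^a\|^2(t/16)^r/r!\le4^{-r}\|\sigma^a\|^2$. The Cauchy--Schwarz inequality with respect to $\N(x_a,sI)$ now gives
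\[
\|\sigma^a\|_{(s)}^2\le\iint e^{\langle\theta-x_a,\theta'-x_a\rangle/s}\,d\sigma^a(\theta)\,d\sigma^a(\theta')
=\sum_{r\ge0}\frac{|m_r|^2}{r!}\le49\eta^2e^t+\gamma^2\|\sigma^a\|^2 .
\]
Thus $\|\sigma^a\|_{(s)}\le7\gamma^5+\gamma\|\sigma^a\|$. Summing over the $A\le\gamma^{-3}$ centers and using \eqref{eq:rest} gives $\|\sigma\|_{(s)}\le5\gamma$.

The constant $s$ does not depend on $C_1$. For large $C_1$, Proposition~\ref{prop:noise} therefore gives $\|\sigma\|_{(1)}\le\eps/2$. With $\nu'=\sum_jw'_j\delta_{\mu_j}$ we obtain $\|\nu-\nu'\|_{(1)}\le\eps/2+k\gamma\le\eps$. In particular, $\nu'$ has mass at least $1-\eps$. Normalizing it gives a mixture of order at most $\hat k$ within total variation distance $\eps$ of $P$. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
Let $\Phi(B)$ be the sum of the $p$-th powers of the singular values of $B$. It is additive over block-diagonal matrices and satisfies $\Phi(XBY)\le\|X\|^p\|Y\|^p\Phi(B)$. Since $p\le1$, Rotfel'd's inequality gives $\Phi(B+B')\le\Phi(B)+\Phi(B')$; see \cite[Section~IV.2]{Bh97}. By the choice of $p$, we have $x^p\le1.02$ for $0\le x\le6dk/\beta$.

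We also use barycentric spanners \cite{AK08}. From a finite spanning subset of $\C^k$, one can select in polynomial time $k$ vectors that express every vector of the set with coefficients of modulus at most $2$. The determinant-exchange proof is the same over $\R$ and $\C$.

Put $\kappa=100^{-1/p}\le\beta$. Divide $\mathbb T$ into $O(1/\kappa)$ arcs of length at most $\kappa$, and mark a point in each.

\emph{Nodes.} A node of degree $h$ is a $(d+1)^h\times k$ matrix $B$. It \emph{holds} $\zeta$ if $|(1,\zeta)^{\otimes h}-Bz|\le\eta$ for some $|z|\le1$. Such a node has $\Phi(B)\ge1/2$, so we discard all nodes with $\Phi(B)<1/2$. The root has degree $\ell$. It is $(d+1)^{\ell/2}$ times an orthonormal basis of $U$, padded with zero columns. It holds every $\zeta$ in the statement, and its potential is at most $k\cdot1.02^\ell$.

\emph{Children.} Split $B$ into blocks $B_0,\dots,B_d$ according to the first tensor index. Fix a coordinate $i$ and an arc. For each $y$ in a grid of mesh $\eta/\|B\|$ on the arc, let
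\[
M_y=B_i-yB_0,\qquad E_y=\bigl(I+M_y^*M_y/(9\eta^2)\bigr)^{-1/2}.
\]
Every column $c$ of $E_y$ satisfies $|c|\le1$ and $|M_yc|\le3\eta$. Let $C$ be the matrix of a spanner of all these columns, and define the child $B'=3kB_0C$, of degree $h-1$.

Suppose that $B$ holds $\zeta$ with vector $z$, and that $\zeta_i$ lies in the arc. The nearest grid point $y$ satisfies $|M_yz|\le3\eta$, so $|E_y^{-1}z|\le\sqrt2$. Also $E_y=CW$ with $\|W\|\le2k$. Hence $z=Cz'$ with $|z'|\le3k$. Since $|(1,\zeta)^{\otimes(h-1)}-B_0z|\le\eta$, the child holds $\zeta$.

\emph{Separated children share the potential.} Take two arcs for the same coordinate, with marks $a,b$ such that $|a-b|\ge\beta$. Let $C_a,C_b$ be their spanners, and put $A_a=B_0C_a$ and $A_b=B_0C_b$. The bound on $|M_yc|$, applied column by column, gives
\[
\begin{pmatrix}I&I\\aI&bI\end{pmatrix}\begin{pmatrix}A_a&0\\0&A_b\end{pmatrix}
=\begin{pmatrix}B_0\\B_i\end{pmatrix}\begin{pmatrix}C_a&C_b\end{pmatrix}
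-\begin{pmatrix}0&0\\A_aD_a&A_bD_b\end{pmatrix}-E .
\]
Here $D_a,D_b$ are diagonal with norm at most $\kappa$, and $E$ has $2k$ columns, each of norm at most $3\eta$. The inverse of the leftmost matrix has norm at most $2/\beta$. Thus $S=\Phi(A_a)+\Phi(A_b)$ satisfies
\begin{align*}
S&\le(2/\beta)^p\Bigl[(2k)^{p/2}\Phi(B)+\kappa^pS+2k(3\sqrt{2k}\,\eta)^p\Bigr]\\
&\le1.02\,\bigl[1.02\,\Phi(B)+0.01\,S+0.0051\bigr].
\end{align*}
As $\Phi(B)\ge1/2$, it follows that $S\le1.07\,\Phi(B)$. The potentials of the two children sum to $(3k)^pS<1.2\,\Phi(B)$. Call a child \emph{heavy} if its potential exceeds $0.6\,\Phi(B)$. For each coordinate, the marks of the heavy children are therefore within $\beta$ of one another.

\emph{The search.} At each node, list one point whose $i$-th coordinate is the mark of a heavy child for $i$, or is arbitrary if there is none. Then recurse on all children that are not heavy. No node of degree zero survives, because $k(1.02\cdot0.6)^\ell<1/2$.

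Given $\zeta$, take a deepest visited node that holds it. For each $i$, the child whose arc contains $\zeta_i$ also holds $\zeta$, so it must be heavy. The point listed at this node is therefore within $\beta+\kappa\le2\beta$ of $\zeta$.

There are $(d/\kappa)^{O(\ell)}$ nodes, and each satisfies $\|B\|\le(k\cdot1.02^\ell)^{1/p}$. The number of nodes, the matrix sizes and the grid sizes are all $(dk/\beta)^{O(\log k)}$. \qed

\subsection{Proof of Proposition \ref{prop:list}}
Take $\ell$ from Lemma~\ref{lem:cover}, put $\omega=1/(\ell+\sqrt{2d})$ and $\beta=\delta\omega/(4\sqrt d)$, and let $\eta\le\delta/k$ be as in that lemma. Define $\zeta(\mu)\in\mathbb T^d$ by applying $u\mapsto e^{\iota\omega u}$ to each coordinate of $\mu$. The entries of $(1,\zeta(\mu))^{\otimes\ell}$ have the form $e^{\iota\omega\langle m,\mu\rangle}$ with $|m|\le\ell$. From a view $Y$ of variance $2$, such an entry has the unbiased estimate $e^{\omega^2|m|^2+\iota\omega\langle m,Y\rangle}$, of modulus at most $e$. Lemmas~\ref{lem:sub} and~\ref{lem:cover} therefore give a list containing, for each $j$ with $w_j\ge\delta/k$, a point $\hat\zeta$ within $2\beta$ of $\zeta(\mu_j)$ in the maximum norm.

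A sample lies within $\sqrt{2d}$ of its mean with probability at least $1/2$. Among $O((k/\delta)\log k)$ samples there is thus, with probability at least $0.999$, such a point $x$ for each of these means. For every sample $x$ and every listed $\hat\zeta$, put in $\cL$ the point with coordinates
\[
x_i+\omega^{-1}\arg(\hat\zeta_ie^{-\iota\omega x_i}).
\]
For the correct pair, the true phases lie in $[-1,1]$ and each is recovered within $\pi\beta$. The error is at most $\pi\beta\sqrt d/\omega\le\delta$. \qed

\subsection{Proof of Theorem \ref{thm:proper}}\label{app:proper}
\emph{Projection.} Draw $O((k/\eps)\log k)$ samples $x$. As above, with probability at least $0.999$, every mean of weight at least $\eps/(4k)$ is within $\sqrt{2d}$ of one of them. For each $x$, apply Lemma~\ref{lem:sub} to $[Y-x]_M$, where $Y$ is a view of variance $2$ and $M=32d/\eps$. Use a sufficiently small accuracy $1/\poly(k/\eps)$, and call the subspace $U_x$. For a mean within $\sqrt{2d}$ of $x$, the bias in \eqref{eq:clip} is at most $\eps/8$.

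The span $W$ of all $x$ and $U_x$ has dimension $\poly(k/\eps)$ and passes within $\eps/4$ of each of these means. Projecting $\nu$ onto $W$ changes $P$ by at most $\eps/2$ in total variation and does not increase the order. We may therefore work with projected samples, assume $d\le\poly(k/\eps)$, and aim for $\|\nu-\hat\nu\|_{(1)}\le\eps$.

\emph{Likelihood.} The fitting step is of the kind used in \cite{DK20}. Let $N=|\cL|$ and $L=1+\log(N/\delta)$. For a distribution $\pi$ on $\cL$, let $p_\pi$ be the density of $P_\pi$, and let $\bar p$ be this density for uniform $\pi$. Define
\[
\tilde p_\pi=(1-\delta)p_\pi+\delta\bar p,\qquad \Lambda(\pi)=\E_P\log(\tilde p_\pi/\bar p).
\]
The integrand is concave in $\pi$, takes values in $[\log\delta,\log N]$, and has partial derivatives at most $N/\delta$. Projected stochastic gradient ascent \cite{NJLS09} therefore maximizes $\Lambda$, with or without a lower bound on one weight, to any accuracy $\poly(\delta)$ in time $\poly(N,d,1/\delta)$. The maximum value is then estimated by averaging. The cost is logarithmic in the inverse failure probability, so we may assume that all optimizations below succeed.

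Moving each mean to a nearest point of $\cL$ gives $\pi^*$ with at most $k$ atoms and $\TV(P_{\pi^*},P)\le2\delta$. Hence, for every $\pi$,
\[
\bigl|\Lambda(\pi)-\KL(p_{\pi^*}\|\bar p)+\KL(p_{\pi^*}\|\tilde p_\pi)\bigr|\le2\delta L .
\]
Also $\KL(p_{\pi^*}\|\tilde p_{\pi^*})\le2\delta$. It follows that $\Lambda(\pi^*)\ge\max\Lambda-6\delta L$, and that $\Lambda(\pi)\ge\max\Lambda-10\delta L$ forces $\KL(p_{\pi^*}\|\tilde p_\pi)\le16\delta L$. By Pinsker's inequality,
\begin{equation}\label{eq:fit}
\Lambda(\pi)\ge\max\Lambda-10\delta L\quad\Longrightarrow\quad\TV(P_\pi,P)\le6\sqrt{\delta L}.
\end{equation}

\emph{Pruning.} Put $w_0=\delta^{1/4}$. For each $\theta\in\cL$, estimate the gap between $\max\Lambda$ and $\max_{\pi_\theta\ge w_0}\Lambda$ within $2\delta L$. Keep $\theta$ if the estimate is at most $8\delta L$. Every atom of $\pi^*$ of weight at least $w_0$ is kept. Conversely, by \eqref{eq:fit}, every kept $\theta$ has weight at least $w_0$ in some $\pi$ with $\TV(P_\pi,P)\le6\sqrt{\delta L}$.

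Let $g_\theta$ be the density of $\N(\theta,2I)$, and let $V\subset L^1$ be the span of the $g_{\mu_j}$. Fix a kept $\theta$ and its $\pi$. By the Hahn--Banach theorem, some function $f$ with $|f|\le1$ annihilates $V$ and satisfies $\int fg_\theta=\dist_{L^1}(g_\theta,V)$. Split a sample into two views $Y,Y'$. The mean of $f(Y)f(Y')$ is zero under $P$. Under $P_\pi$ it is $\sum_{\theta'}\pi_{\theta'}(\int fg_{\theta'})^2$. Splitting does not increase total variation distance, so
\[
w_0\,\dist_{L^1}(g_\theta,V)^2\le12\sqrt{\delta L}.
\]
Adding a multiple of $g_{\mu_1}$ to correct the integral at most doubles the distance. Every kept $g_\theta$ is therefore within
\[
\gamma:=7\,\delta^{1/8}L^{1/4}
\]
of the affine space $V_1=\{u\in V:\int u=1\}$, whose dimension is at most $k^\star-1$.

Some mixture on the kept points is within $2\delta+kw_0\le2kw_0$ of $P$. Repeat the likelihood step on these points, with $kw_0$ in place of $\delta$. By \eqref{eq:fit}, the fitted distribution $\pi^1$ satisfies $\TV(P_{\pi^1},P)\le6\sqrt{kw_0L}$.

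\emph{Elimination.} Suppose the current distribution has $n\ge2$ atoms, and let $S$ consist of the $\min(n,k+1)$ lightest. Minimize $\|\sum_{\theta\in S}c_\theta g_\theta\|_{L^1}$ subject to $\sum c_\theta=0$ and $\max|c_\theta|=1$. Fixing one coefficient to be $1$ reduces this to $|S|$ convex problems. Their objective is the expectation of a bounded Lipschitz function under the uniform mixture of the $g_\theta$, $\theta\in S$. Stochastic subgradient descent thus finds a minimizer within $\gamma$, and averaging estimates its value within $\gamma$, in polynomial time.

Stop if the estimate exceeds $(k+3)\gamma$ or one atom remains. Otherwise subtract $\tau c$ from the weights, where $\tau$ is as large as nonnegativity permits. This removes an atom.

If $n>k^\star$, then $|S|>k^\star$, so the approximations of the $g_\theta$ in $V_1$ are affinely dependent. The minimum is then at most $(k+1)\gamma$, and the procedure continues. Hence the output $\hat\nu$ has at most $k^\star$ atoms.

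Each step preserves the total weight of $S$, which is at most $(k+1)/n$. Since $\max|c_\theta|=1$, this gives $\tau\le(k+1)/n$. The step therefore changes the measure by at most $(k+1)(k+4)\gamma/n$ in $\|\cdot\|_{(2)}$. Summing over $n\le N$,
\[
\|\nu-\hat\nu\|_{(2)}\le12\sqrt{kw_0L}+(k+1)(k+4)\gamma L=O(k^2L^2\delta^{1/8}).
\]
Here $L=O(\log k\cdot\log(dk/\delta))$, and $\nu-\hat\nu$ has at most $2k$ atoms. For $\delta=(\eps/k)^C$ with $C$ large, Proposition~\ref{prop:noise} gives $\|\nu-\hat\nu\|_{(1)}\le\eps$.

Finding $W$ takes time $\poly(d,k,1/\eps)$ in the original dimension. The remaining steps use $(k/\eps)^{O(\log k)}$ operations and projected samples, which gives the stated running time. \qed

\end{document}
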